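\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\cl}{cl}

\title{Voltage Collapse Stabilization in Meshed DC Networks\\ with a Maximal Region of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that is asked for more power than it can carry collapses unless some loads give way. Avraam and Mallada showed that flexible loads can locally stabilize a star direct current (DC) network at its capacity while sharing the curtailment proportionally. They left open both general DC networks and the case where demand equals capacity. We settle these two problems with a new controller, and we replace local stability by convergence from the largest possible set. We allow any connected resistive network with first order load dynamics, provided that some load is flexible and the inflexible demand is strictly feasible. The controller measures a stability margin and aggregate power deficits, and its parameters must be small enough. It converges to the high-voltage operating point with the least proportional shedding from every state from which any controller can do so. From almost every other state, the voltage collapses under every controller. One tuning serves any compact family of such networks and demands. Convergence is exponential, except when demand equals capacity, where the error is $O(1/t)$.
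\end{abstract}

\section{Introduction}\label{sec:intro}

A load that regulates its own power answers a voltage sag by raising its conductance. Past the transfer limit of the network this reaction is self-defeating: the load receives less, asks for more, and pulls the voltage towards zero. This is Voltage Collapse (VC). It can occur because the operating point has disappeared in a saddle-node bifurcation, or because a disturbance has pushed the state out of its region of attraction \cite{vcv}.

Voltage collapse stabilization (VCS) uses flexible loads to hold an overloaded network exactly at its limit. It was introduced by Avraam, Rines, Sarker, Paganini and Mallada \cite{acc}, whose controller for star networks uses set-points computed from the capacity and the total demand. The closest work to ours is that of Avraam and Mallada \cite{am}, who replaced these set-points by feedback. Their main theorem states that in a star DC network the efficient operating point is locally asymptotically stable, provided that a controller parameter is small and demand differs from capacity. They also report that a low-voltage equilibrium becomes stable near capacity. They list the bifurcation point, general DC networks and general alternating current (AC) networks as open.

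For meshed networks, the literature describes the plant well. The high-voltage solution and the set of feasible DC demands are characterized in \cite{matveev,jeeninga}. Regions of attraction for tap-changer dynamics are constructed in \cite{liuvu,cui}, and \cite{cui} computes corrective load reductions by convex programming. We know of no feedback law that has been shown to solve the VCS problem on general DC networks.

Two obstacles stand in the way. In a meshed network the collapse point generally does not maximize the total delivered power, so the signal used in \cite{am} does not locate it (see Section~\ref{sec:example}). Moreover, a linearization says nothing about large disturbances. We therefore ask:
\begin{itemize}
\item Can one feedback law stabilize the efficient operating point of a meshed network below, at and above capacity?
\item From which states can collapse be averted, and can the same law avert it from all of them?
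\end{itemize}

We answer both questions for connected resistive networks with at least one flexible load and a strictly feasible inflexible demand. Call a state \emph{recoverable} if the inflexible loads would return to their high-voltage equilibrium were all flexible loads disconnected forever. No controller reaches the efficient point from any other state, and from almost all other states collapse is inevitable (Theorem~\ref{thm:limits}). Our main result, Theorem~\ref{thm:main}, shows that a controller with small enough parameters reaches the efficient point from \emph{every} recoverable state, however it is initialized. It covers unequal time constants, flexible loads that are shed completely, and demand equal to capacity. The statement about the region of attraction goes beyond \cite{acc,am} even on a star. For general AC networks we obtain only a local statement, under a spectral hypothesis (Proposition~\ref{prop:local}).

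Several ingredients are borrowed. The load model and the proportional shedding rule come from \cite{acc,am}. Eigenvalue margins are classical \cite{gao}, and so is the role of the left null vector as a normal to the feasibility boundary \cite{dobson}. Proportional feedback through a bifurcation parameter is used to pass folds in experiments \cite{barton}, and slow adaptation towards a bifurcation is studied in \cite{moreau}. Our composite Lyapunov function follows the pattern of low-gain integral control \cite{sp}, and our protection gate is a fallback mechanism in the spirit of \cite{sha}. What we add is a contraction estimate that holds uniformly through the fold, and an integrator term that drives every recoverable trajectory into the set where this estimate applies.

Section~\ref{sec:setup} presents the model, and Section~\ref{sec:analysis} derives the limits that bind all controllers. Section~\ref{sec:control} defines our controller, and Section~\ref{sec:stability} proves that it attains these limits. An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusions}. All lemmas are proved in Appendix~\ref{app}.

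\section{Problem Setup}\label{sec:setup}

Inequalities between vectors are entrywise. We write $[x]$ for the diagonal matrix of a vector $x$, $x^{\pm}=\max\{\pm x,0\}$ for its positive and negative parts, and $\|x\|$ for its $1$-norm.

\medskip\noindent\textbf{Network Model:}
Consider a resistive network with constant voltage sources and $m$ other buses, which induce a connected graph. (Otherwise each component is a separate problem.) Its grounded conductance matrix $Y\in\R^{m\times m}$ is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. The sources enter through an injection $J\in\R^m_{\ge0}$, $J\neq0$. The loads $N=\{1,\dots,n\}$ are divided into a set $F\ne\emptyset$ of \emph{flexible} loads and a possibly empty set $I$ of \emph{inflexible} loads. Column $i$ of $B\in\{0,1\}^{m\times n}$ has a single $1$, at the bus of load $i$.

For load conductances $g=(g_F,g_I)\in\R^n_{\ge0}$, put $G=[Bg]=B[g]B^T$ and $Z=(Y+G)^{-1}$. All entries of $Z$ are positive. The bus voltages, load voltages and load powers are
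\[
V(g)=ZJ,\qquad v(g)=B^TV,\qquad P_i(g)=v_i^2g_i .
\]
Since $\partial V/\partial g=-ZB[v]$, every voltage is strictly decreasing in every conductance, and
\begin{equation}\label{eq:A}
A(g):=\frac{\partial P}{\partial g}=[v]^2-2[g][v]B^TZB[v]
\end{equation}
has nonpositive off-diagonal entries. The currents $g_iv_i$ are bounded on $\R^n_{\ge0}$, because $GV=J-YV$ and $0<V\le V(0)$.

\medskip\noindent\textbf{Stability Margin:}
We define
\[
\mu(g)=\lambda_{\min}(Y-G).
\]
By the Perron--Frobenius theorem this eigenvalue is simple and has an eigenvector $z(g)>0$ with $z^Tz=1$. Thus $\mu$ is smooth and concave, $\mu(0)>0$, and $\partial\mu/\partial g_k=-\tilde z_k^{\,2}<0$, where $\tilde z=B^Tz$. The star of \cite{am} is the case $m=1$, $Y=g_l$, $J=Eg_l$, in which $\mu=g_l-\sum_ig_i$.

\medskip\noindent\textbf{Dynamic Load Model:}
Load $i$ has a demand $P_{0,i}\ge0$ and a time constant $\tau_i>0$. Inflexible loads have $P_{0,i}>0$ and obey
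\begin{equation}\label{eq:infl}
\tau_i\dot g_i=P_{0,i}-P_i(g),\qquad i\in I .
\end{equation}
The controller chooses $g_F(t)\ge0$. Given shedding parameters $\kappa_i>0$ for $i\in F$, and $\kappa_i=0$ for $i\in I$, the \emph{proportional allocation} at level $\phi\in\R$ is
\[
D(\phi)=(P_0-\kappa\phi)^+ .
\]
For large $\phi$ it equals $D^0:=(0,P_{0,I})$. With $B$, $F$ and $I$ fixed, we call $\theta=(Y,J,P_0,\kappa,\tau)$ the \emph{data}.

\medskip\noindent\textbf{Power Flow Solutions:}
A \emph{solution} for $p\in\R^n_{\ge0}$ is a vector $g\ge0$ with $P(g)=p$. If one exists, $p$ is \emph{feasible}.

\medskip\noindent\textbf{Standard Facts:}
We use the following.
\begin{itemize}
\item[(F1)] If $A$ has nonpositive off-diagonal entries and $A^Tw>0$ for some $w>0$, then $A^{-1}\ge0$, and all eigenvalues of every principal submatrix of $[\tau]^{-1}A$ have positive real part \cite{bp}.
\item[(F2)] If a smooth vector field on the orthant has nonnegative off-diagonal partial derivatives, its flow preserves order, and a supersolution stays above the solution with the same initial value. A trajectory that starts where the field is $\ge0$ (or $\le 0$) is nondecreasing (or nonincreasing) \cite{smith}.
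\item[(F3)] An asymptotically stable equilibrium attracts compact subsets of its region of attraction uniformly. Hence their forward orbits have compact closure in that region.
\end{itemize}

\section{System Analysis}\label{sec:analysis}

In this section we identify the operating point that a controller should reach, and the states from which it can possibly do so.

\subsection{Equilibrium Analysis}

The next two lemmas collect static facts that are essentially known \cite{matveev,jeeninga,cui}. We prove them in the form that we need. Define the positive vectors $w,r$ and the symmetric matrix $Q$ by
\[
w=[v]^{-1}\tilde z,\qquad r=[v]B^TZz,\qquad Q=\tfrac12\big([z][V]^{-1}Y+Y[V]^{-1}[z]\big).
\]

\begin{lemma}[Power Identities]\label{lem:id}
Let $g,g'\ge0$ and $e=V(g')-V(g)$. With all other quantities evaluated at $g$,
\begin{align}
A^Tw&=\mu r,\label{eq:left}\\
w^T\big(P(g')-P(g)\big)&=-\mu z^Te-e^TQe.\label{eq:two}
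\end{align}
If $\mu(g)\ge0$, then $Q$ is positive definite.
\end{lemma}

\begin{lemma}[High-Voltage Solution]\label{lem:pf}
\leavevmode
\begin{enumerate}
\item[(a)] If $0\le p\le P(\bar g)$ for some $\bar g\geq0$, then $p$ has a least solution $\gamma(p)$, and $\gamma(p)\le\bar g$. In particular, $\gamma$ is nondecreasing.
\item[(b)] If $g\le g'$ are distinct solutions for the same $p$, then $\mu(g)>0>\mu(g')$.
\item[(c)] A solution $g$ for $p$ satisfies $\mu(g)\ge0$ if and only if $g=\gamma(p)$.
\end{enumerate}
\end{lemma}

\begin{definition}[Admissible Data]
The data are admissible if the inflexible demand is strictly feasible, that is, $D^0$ is feasible and $g^0:=\gamma(D^0)$ satisfies $\mu(g^0)>0$.
\end{definition}

On a star, this says that the total inflexible demand is below $P_{\max}=E^2g_l/4$. The flexible demand is unrestricted.

From now on, $\theta$ ranges over a compact set $\Theta$ of admissible data, which may be a single point. The letters $c$ and $C$ denote positive constants that \emph{depend only on $\Theta$}. Those without a subscript may change from line to line. Since $\mu\le Y_{ll}-G_{ll}$ at every bus $l$, the set
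\[
\Gamma=\{(\theta,g):\theta\in\Theta,\ g\ge0,\ \mu(g)\ge-1\}
\]
is compact. On $\Gamma$, the entries of $V,Z,z,w,r$ lie in $[c,C]$, and their derivatives in $g$ are bounded by $C$.

\begin{lemma}[Network Capacity]\label{lem:cap}
The levels $\phi$ for which $D(\phi)$ is feasible form an interval $[\phi_c,\infty)$ with $\phi_c\in\R$, and $D_j(\phi_c)>0$ for some $j\in F$. The function $\nu(\phi)=\mu(\gamma(D(\phi)))$ is nondecreasing, vanishes at $\phi_c$, and is positive for $\phi>\phi_c$.
\end{lemma}

Demand is below, at or above capacity according as $\phi_c<0$, $\phi_c=0$ or $\phi_c>0$. The \emph{collapse point} $g^c$ and the \emph{efficient operating point} $g^*$ are
\[
g^c=\gamma(D(\phi_c)),\qquad g^*=\gamma(D(\phi^*)),\quad\text{where }\phi^*=\max\{\phi_c,0\}.
\]
On a star in which no flexible load is exhausted, $\phi_c=(\sum_iP_{0,i}-P_{\max})/\sum_i\kappa_i$, and $g^*$ is the point stabilized in \cite{am}.

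\subsection{Recoverable Region Characterization}

Let $\Phi_t$ be the flow of \eqref{eq:infl} on $\R^I_{\ge0}$ with $g_F=0$. By \eqref{eq:A}, fact (F2) applies to it. The \emph{recoverable region} is
\[
\Rec=\{\xi\in\R^I_{\ge0}:\Phi_t(\xi)\to g^0_I\text{ as }t\to\infty\}.
\]
When $I=\emptyset$, every state is recoverable. Our controller does not know $\Rec$. It relies instead on the \emph{stress signal}
\[
q_I(g)=\mu(g)^-+\sum_{i\in I}\big(P_{0,i}-P_i(g)\big)^+ ,
\]
which is nondecreasing in $g_F$. The last part of the next lemma is akin to the certificates of \cite{liuvu,cui}.

\begin{lemma}[Recoverable Region]\label{lem:rec}
\leavevmode
\begin{enumerate}
\item[(a)] The equilibrium $g_I^0$ of $\Phi$ is exponentially stable, and $\{(\theta,\xi):\xi\in\Rec\}$ is open in $\Theta\times\R^I_{\ge0}$.
\item[(b)] If $0\le\xi'\le\xi$ and $\xi\in\Rec$, then $\xi'\in\Rec$.
\item[(c)] There is $\delta_0\in(0,\frac12]$, depending only on $\Theta$, such that $q_I(g)\le2\delta_0$ implies $g_I\in\Rec$. In particular, $g_I^*\in\Rec$.
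\end{enumerate}
\end{lemma}

\subsection{Voltage Collapse}

\begin{definition}[Voltage Collapse]
A trajectory undergoes voltage collapse if $\min_iv_i(g(t))\to0$ as $t\to\infty$.
\end{definition}

\begin{theorem}[Limits of Every Controller]\label{thm:limits}
Let the data be admissible, let $g_F(t)\ge0$ be measurable and locally bounded, and let $g_I(t)$ solve \eqref{eq:infl}.
\begin{enumerate}
\item If the average of $P(g(t))$ over some time interval is at least $D(\phi)$, then $\phi\ge\phi_c$.
\item If $g_I(0)\notin\Rec$, then $g_I(t)$ does not converge to $g_I^*$.
\item If $g_I(0)\notin\cl\Rec$, then the trajectory undergoes voltage collapse. The set $(\cl\Rec)\setminus\Rec$ has measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $\mu(g^c)=0$, Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:support}
w(g^c)^T\big(D(\phi_c)-P(g)\big)\ge c\,\|V(g)-V(g^c)\|^2\qquad\text{for all }g\ge0 .
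\end{equation}
Averaging yields $w(g^c)^TD(\phi)\le w(g^c)^TD(\phi_c)$. This fails for $\phi<\phi_c$, because then $D(\phi)\ge D(\phi_c)$ and the two differ.

(2) Since $P_I(g_F,g_I)\le P_I(0,g_I)$, (F2) gives $g_I(t)\ge\Phi_t(g_I(0))$. The right side is not in $\Rec$, so neither is $g_I(t)$, by Lemma~\ref{lem:rec}(b). But $\Rec$ is a neighborhood of $g_I^*$.

(3) Let $\xi=g_I(0)\notin\cl\Rec$. The currents $g_iv_i$ are bounded and $g_I(t)\ge\Phi_t(\xi)$, so it suffices to show that $\|\Phi_t(\xi)\|\to\infty$. Suppose not.

All limit points of $\Phi$ are positive vectors, because $\tau_i\dot g_i\ge P_{0,i}-Cg_i$. On positive vectors, define
\[
H(g_I)=-J^TV(0,g_I)-\sum_{i\in I}P_{0,i}\ln g_i .
\]
Then $\partial H/\partial g_i=(P_i-P_{0,i})/g_i$, so $\dot H=-\sum_{i\in I}(P_i-P_{0,i})^2/(\tau_ig_i)$ along $\Phi$. Hence every limit point of a trajectory of $\Phi$ is an equilibrium. The equilibria form a bounded set, since they satisfy $g_i=(g_iv_i)^2/P_{0,i}$. Therefore $\Phi_t(\xi)$ is bounded, as it would otherwise have limit points on all large spheres.

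Choose $\xi'=(1-\eps)\xi\notin\Rec$ with $\eps>0$ small. Since $0\in\Rec$, we have $\xi\ne0$. Thus $\zeta(t)=\Phi_t(\xi)-\Phi_t(\xi')$ is nonnegative and never zero. Both trajectories are bounded, and neither has $g_I^0$ as a limit point. By Lemma~\ref{lem:pf}(c), all their limit points have $\mu<0$. By Lemma~\ref{lem:pf}(b), two ordered equilibria of this kind coincide. Hence $\zeta(t)\to0$.

Evaluate $w,r,A,\mu$ at $(0,\Phi_t(\xi))$. There $A_{FI}=0$, so \eqref{eq:left} gives $w_I^TA_{II}=\mu r_I^T$. Moreover $\dot w\to0$ and $\limsup\mu<0$. Thus
\[
\frac{d}{dt}\,w_I^T[\tau_I]\zeta=-\mu\,r_I^T\zeta+o(\|\zeta\|)>0
\]
for large $t$. A positive increasing function cannot tend to zero, so we have a contradiction.

Finally, by Lemma~\ref{lem:rec}(b), each line parallel to $\mathbf 1=(1,\dots,1)$ meets $(\cl\Rec)\setminus\Rec$ at most once. This set is therefore null.
\end{proof}

\section{Voltage Collapse Stabilization}\label{sec:control}

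Theorem~\ref{thm:limits} sets the benchmark: convergence to $g^*$ whenever $g_I(0)\in\Rec$. We now describe a controller that meets it.

\subsection{VCS Controller}

Each flexible load keeps a requested conductance $x_i\ge0$, and we put $x_i=g_i$ for $i\in I$. A coordinator keeps one state $s\in\R$. It broadcasts a shedding level $\phi$ and a \emph{gate} $\sigma\in[0,1]$. For parameters $a,b,\delta>0$, the closed loop on $\R^n_{\ge0}\times\R$ is
\begin{subequations}\label{eq:cl}
\begin{align}
\tau_i\dot x_i&=y_i:=D_i(\phi)-v_i(g)^2x_i,\qquad i\in N,\label{eq:cl-x}\\
\phi&=s-b\,\mu(g),\label{eq:cl-phi}\\
\dot s&=q^2-a\,h,\label{eq:cl-s}\\
g&=(\sigma x_F,\,x_I),\qquad \sigma=\sat\big(2-q_I(g)/\delta\big).\label{eq:cl-gate}
\end{align}
\end{subequations}
Here $\sat$ is the projection onto $[0,1]$, and
\[
h=\min\{\phi,\mu(g)\},\qquad q=q_I(g)+\sum_{i\in F}y_i^+=\mu^-+\|y^+\| .
\]
For $i\in I$, equation \eqref{eq:cl-x} is just \eqref{eq:infl}.

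Each term has one task. The proportional term $-b\mu$ damps the mode that loses stability at the collapse point. The integral term $-ah$ seeks a state where either nothing is shed or no margin is left. The term $q^2$ raises the shedding level while the network is under stress. The gate disconnects the flexible loads when recoverability is no longer certified.

The coordinator needs three numbers: the margin and the total deficits of the two classes of loads. Evaluating the margin requires $Y$ and the bus conductances. The source voltages, $\phi_c$, $g^*$ and $\Rec$ do not appear in the law.

\subsection{Well-Posedness and Equilibrium}

\begin{lemma}[Well-Posedness]\label{lem:wp}
Equation \eqref{eq:cl-gate} determines $\sigma$ uniquely as a locally Lipschitz function of $x$, and $\sigma=1$ if $q_I(x)\le\delta$. From every initial state, \eqref{eq:cl} has a unique solution, defined for all $t\ge0$.
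\end{lemma}

Lemma~\ref{lem:cap} gives $\min\{\phi^*,\mu(g^*)\}=0$. Hence
\[
(x,s)=(g^*,s^*),\qquad s^*=\phi^*+b\,\mu(g^*),
\]
is an equilibrium of \eqref{eq:cl}, at which $\sigma=1$, $y=0$ and $q=h=0$.

\begin{remark}
Along solutions, $g_F$ is locally Lipschitz in time, so the law has the form $\dot g_i=u_i$ used in \cite{am}. A jump can occur only when the controller is switched on. To avoid it, ramp $g_F$ to zero so quickly that $g_I$ stays in the open set $\Rec$, and start with $x_F=0$.
\end{remark}

\section{Stability Analysis of the VCS Controller}\label{sec:stability}

\subsection{Estimates near the High-Voltage Branch}

When $\sigma=1$ we have $x=g$, and $y=f(g,s):=D(s-b\mu(g))-P(g)$. We work in the sets
\[
\T(\eps)=\{(g,s):g\ge0,\ \mu(g)\ge-\eps,\ \|f(g,s)\|\le\eps\},\qquad 0<\eps\le1,
\]
and we measure the mismatch $y=f(g,s)$ by
\[
W=\max\{w^Ty^+,\,w^Ty^-\}.
\]
On $\T(1)$ we have $c\|y\|\le W\le C\|y\|$. The first lemma says that the branch of solutions turns at most quadratically at the collapse point, and that some flexible load is still active there.

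\begin{lemma}[Fold Estimates]\label{lem:fold}
There are $\eps_1\in(0,1]$ and $C_1$, depending only on $\Theta$, such that the following hold for all $g\ge0$ and $\phi\in\R$, with $y=D(\phi)-P(g)$.
\begin{enumerate}
\item[(a)] $\phi\ge\phi_c-C_1\|y\|$.
\item[(b)] If $|\mu(g)|\le\eps_1$ and $\|y\|\le\eps_1$, then some $j\in F$ has $g_j\ge c$ and $D_j(\phi)>0$. Moreover, $\phi\le\phi_c+C_1(\mu^2+\|y\|)$.
\end{enumerate}
\end{lemma}

The next lemma is the key estimate. It holds on both sides of the fold, and while loads are being exhausted.

\begin{lemma}[Contraction through the Fold]\label{lem:contr}
There are $c_1\le\min\{\eps_1,1/(2C_1)\}$ and $C_2$ such that, for $0<b\le c_1$, every $C^1$ curve $(g(t),s(t))$ in $\T(c_1b)$ with $[\tau]\dot g=f(g,s)$ satisfies
\[
\dot W\le-cbW+C_2|\dot s|\qquad\text{for almost every }t .
\]
\end{lemma}

Up to an error controlled by $W$, the integrator moves $s$ towards $s^*$.

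\begin{lemma}[Direction of the Integrator]\label{lem:sign}
There is $c_2\le c_1$ such that, for $0<b\le c_1$ and $(g,s)\in\T(c_2b^2)$,
\[
h\ge-CW/b\ \text{ if }s\ge s^*,\qquad h\le CW/b\ \text{ if }s\le s^*,\qquad \|g-g^*\|\le CW/b\ \text{ if }s=s^* .
\]
In this set, $W=h=0$ holds only at $(g^*,s^*)$.
\end{lemma}

Together these estimates give a Lyapunov function, $U=|s-s^*|+W/(2C_2)$.

\begin{lemma}[Trapping Region]\label{lem:trap}
There are $c_3\le c_2$ and $c_4\le1$ with the following property. Let $0<b\le c_1$ and
\[
\eps=c_3\min\{\delta,b^3\},\qquad\eps'=c_4b\eps,\qquad 0<a\le b\eps' .
\]
Then every solution of \eqref{eq:cl} that starts in $\T(\eps')$ stays in $\T(\eps)$, has $\sigma=1$, and satisfies
\begin{equation}\label{eq:U}
\dot U\le-\tfrac a2|h|-cbW\qquad\text{for almost every }t .
\end{equation}
\end{lemma}

\subsection{Stability and Region of Attraction of the Efficient Operating Point}

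\begin{theorem}[Stability with a Maximal Region of Attraction]\label{thm:main}
Let $\Theta$ be a compact set of admissible data. There is $c_0>0$ such that, whenever
\begin{equation}\label{eq:gains}
0<b\le c_0,\qquad0<\delta\le c_0,\qquad0<a\le c_0\,b^2\min\{\delta^2,b^6\},
\end{equation}
the following hold for every $\theta\in\Theta$.
\begin{enumerate}
\item The equilibrium $(g^*,s^*)$ of \eqref{eq:cl} is asymptotically stable, and its region of attraction is exactly
\[
\{(x,s)\in\R^n_{\ge0}\times\R:\ x_I\in\Rec\}.
\]
Every solution in this region has $\sigma=1$ after a finite time, so $g(t)\to g^*$.
\item If $\phi_c\ne0$, the equilibrium is locally exponentially stable. If $\phi_c=0$, every solution in the region converges with error $O(1/t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eps,\eps'$ from Lemma~\ref{lem:trap}, so that $\eps'=c_3c_4b\min\{\delta,b^3\}$. Since $\mu(0)\le C$, we can choose $c_0\le\min\{c_1,\delta_0\}$ so that \eqref{eq:gains} implies
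\[
a\le b\eps'\qquad\text{and}\qquad2\sqrt{a\mu(0)}<\eps' .
\]

\emph{Step 1: the equilibrium is stable and attracts $\T(\eps')$.}
The function $U$ is locally Lipschitz and vanishes at $(g^*,s^*)$. Also $\|f(g,s^*)\|\le\|f(g,s)\|+C|s-s^*|\le CU$. Near the equilibrium, Lemma~\ref{lem:sign} applied to $(g,s^*)$ therefore gives $\|g-g^*\|\le CU/b$. So $U$ is locally bounded above and below by positive multiples of the distance to $(g^*,s^*)$. As $\T(\eps')$ is a neighborhood of this point in the state space, \eqref{eq:U} proves stability.

A solution that starts in $\T(\eps')$ stays in a sublevel set of $U$ in $\T(\eps)$, which is compact. On this set, both $U$ and the right side of \eqref{eq:U} are continuous and vanish only at $(g^*,s^*)$, by Lemma~\ref{lem:sign}. Hence the solution converges to that point.

\emph{Step 2: every solution either enters $\T(\eps')$ or has $s(t)\to+\infty$.}
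Suppose that $s(T_k)$ is bounded above for some sequence $T_k\to\infty$. Since $h\le\mu(0)$, integrating \eqref{eq:cl-s} gives
\[
\int_0^{T_k}q^2\,dt\le a\mu(0)T_k+O(1).
\]
Summing \eqref{eq:cl-x} over all loads and using $x\ge0$ gives
\[
\int_0^{T_k}\|y^-\|\,dt\le\int_0^{T_k}\|y^+\|\,dt+\tau^Tx(0)\le\int_0^{T_k}q\,dt+O(1).
\]
Since $\mu^-+\|y\|=q+\|y^-\|$, the Cauchy--Schwarz inequality yields
\[
\limsup_{k\to\infty}\frac1{T_k}\int_0^{T_k}\big(\mu^-+\|y\|\big)\,dt\le2\sqrt{a\mu(0)}<\eps' .
\]
So $\mu^-+\|y\|<\eps'$ at some time. At that time $q_I(g)<\delta$. Hence $\sigma=1$, $x=g$ and $(x,s)\in\T(\eps')$.

\emph{Step 3: if $x_I(0)\in\Rec$, then $s(t)\not\to+\infty$.}
By Lemma~\ref{lem:rec}(c), the set
\[
K_0=\{x_I(0)\}\cup\{g_I:g\ge0,\ q_I(g)\le2\delta\}
\]
is a compact subset of $\Rec$. Whenever $\sigma>0$, we have $x_I\in K_0$. On intervals where $\sigma=0$, $x_I$ follows $\Phi$. Thus $x_I(t)$ always lies in the forward orbit of $K_0$ under $\Phi$. By (F3), the closure $K$ of this orbit is a compact subset of $\Rec$.

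Suppose that $s\to+\infty$. Then $\phi\ge s-b\mu(0)\to+\infty$, so eventually $\tau_i\dot x_i=-v_i^2x_i$ for all $i\in F$. Hence $x$ is bounded, the voltages are bounded away from zero, and $x_F\to0$. For each fixed $T$, Gronwall's inequality now gives $x_I(t+T)-\Phi_T(x_I(t))\to0$ as $t\to\infty$. Since $\Phi_T\to g_I^0$ uniformly on $K$ as $T\to\infty$, we get $x_I\to g_I^0$. Therefore $g\to g^0$, $q\to0$ and $\dot s\to-a\mu(g^0)<0$. This contradicts $s\to+\infty$.

Steps 1--3 show that every state with $x_I\in\Rec$ is attracted. By Theorem~\ref{thm:limits}(2), no other state is. This proves (1).

\emph{Step 4: rates.}
We work near $(g^*,s^*)$, and $L$ denotes constants that may depend on the data and the parameters. Recall that $s-s^*=\phi-\phi^*+b(\mu-\mu(g^*))$.

If $\phi_c>0$, then $h=\mu$ and $\mu(g^*)=0$. Lemma~\ref{lem:fold} gives $|\phi-\phi^*|\le L(\mu^2+W)$.

If $\phi_c<0$, then $h=\phi$ and $\phi^*=0$. The matrix $A(g^*)$ is invertible by \eqref{eq:left} and (F1). So $\|g-g^*\|\le L\|P(g)-P_0\|\le L(|\phi|+W)$.

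In both cases $U\le L(|h|+W)$, and \eqref{eq:U} gives $\dot U\le-U/L$.

If $\phi_c=0$, then $g^*=g^c$ and $s^*=0$. Lemma~\ref{lem:fold} gives $|\phi|\le L(\mu^2+W)$. Since $Bg=[V]^{-1}(J-YV)$, the margin is a locally Lipschitz function of $V$. So \eqref{eq:support} gives $\mu^2\le L(|\phi|+W)$. Whether $h=\phi$ or $h=\mu$, these two bounds imply $|\phi|+\mu^2\le L(|h|+W)$. Hence $U^2\le L(|h|+W)$ and $\dot U\le-U^2/L$, so that $U=O(1/t)$.
\end{proof}

\begin{remark}
The recoverable states contain no other equilibrium and no periodic orbit. If all loads are flexible, the efficient point is globally asymptotically stable. The gate is needed only in Step~3. With $\sigma\equiv1$ the equilibrium is still asymptotically stable, and by Step~2 a solution can fail to converge only if all flexible set-points $D_i(\phi)$ are eventually zero.
\end{remark}

\subsection{The Bifurcation Point}

The loss of exponential stability at $\phi_c=0$ cannot be avoided by another Lipschitz design.

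\begin{proposition}[No Exponential Stability at Capacity]\label{prop:crit}
Let the data be admissible with $\phi_c=0$, and consider the demands $(1-\eta)P_0$ for small $\eta\ge0$. Let $\dot\zeta=\mathcal F(\zeta,\eta)$, $g=\mathcal G(\zeta,\eta)$ be any closed loop with $\mathcal F,\mathcal G$ locally Lipschitz. Suppose that it has equilibria $\zeta_\eta$ at which $g=\gamma((1-\eta)P_0)$, with $\zeta_\eta\to\zeta_0$ as $\eta\to0$. Then $\zeta_0$ is not locally exponentially stable for $\eta=0$.
\end{proposition}

\begin{proof}
Otherwise some time-$T$ map $\Psi$ of the system with $\eta=0$ satisfies $\|\Psi(\zeta)-\zeta_0\|\le\frac12\|\zeta-\zeta_0\|$ near $\zeta_0$. Gronwall's inequality gives $\Psi(\zeta_\eta)-\zeta_\eta=O(\eta)$, so $\zeta_\eta-\zeta_0=O(\eta)$. The voltages at these two equilibria then differ by $e=O(\eta)$. But \eqref{eq:two} at $g^c$ gives $\eta\,w^TP_0=e^TQe=O(\eta^2)$. This is impossible, since $P_0=D(\phi_c)\ne0$.
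\end{proof}

\subsection{Two Local Complements}

On a star, local stability needs no smallness condition, in contrast with \cite{am}. The law \eqref{eq:cl} also makes sense in an AC network whose loads have fixed power factors, with $v_i(g)$ the voltage magnitude and $\mu$ a smooth stability index. There, a standard root-locus argument applies.

\begin{proposition}[Local Stability]\label{prop:local}
\leavevmode
\begin{enumerate}
\item Consider a star with admissible data, all $\tau_i=1$, $\phi_c\ne0$ and $D(\phi^*)>0$. Then $(g^*,s^*)$ is locally exponentially stable for all $a,b,\delta>0$.
\item Let $v$ and $\mu$ be arbitrary smooth maps near a point $g^*$ with $P(g^*)=D(\phi^*)>0$, $\phi^*>0$ and $\mu(g^*)=0$. Suppose that $M=-[\tau]^{-1}\frac{\partial P}{\partial g}(g^*)$ has a simple zero eigenvalue and that its other eigenvalues have negative real part. Suppose also that $-\nabla\mu(g^*)^T(\lambda\mathbb I-M)^{-1}[\tau]^{-1}\kappa$ has a residue $k>0$ at $\lambda=0$. Then, with $\sigma\equiv1$, the equilibrium $(g^*,\phi^*)$ is locally exponentially stable for all small $b>0$ and all $a>0$ that are small enough given $b$.
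\end{enumerate}
\end{proposition}

\begin{proof}
Near the equilibrium $\sigma=1$ and $q^2$ is of second order, so we linearize the remaining terms.

(1) Let $\bar g=\sum_ig_i$ and $\bar\kappa=\sum_i\kappa_i$. The linearized equations for $(\bar g,s)$ are closed. If $\phi_c>0$, their characteristic polynomial is $\lambda^2+b\bar\kappa\lambda+a\bar\kappa$. If $\phi_c<0$, it is $\lambda^2+(\alpha+b\bar\kappa+a)\lambda+a\alpha$, where $\alpha>0$ is the derivative of the total power with respect to $\bar g$. Both are Hurwitz. The other $n-1$ eigenvalues equal $-V(g^*)^2$.

(2) Write $\det(\lambda\mathbb I-M)=\lambda\chi(\lambda)$, and write the transfer function in the statement as $\pi(\lambda)/(\lambda\chi(\lambda))$. Then $\chi$ is Hurwitz and $\pi(0)=k\chi(0)$. The closed loop has characteristic polynomial $\lambda(\lambda\chi+b\pi)+a\pi$. For small $b$, the polynomial $\lambda\chi+b\pi$ is Hurwitz, since its root near zero is $-kb+o(b)$. For small $a$, the remaining root is $-a/b+o(a)$.
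\end{proof}

\section{An Example}\label{sec:example}

Join a source of voltage $44$ and two buses in a triangle of unit conductances, so that
\[
Y=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad J=\begin{pmatrix}44\\44\end{pmatrix}.
\]
Bus 1 carries a flexible load, and bus 2 an inflexible load with $P_{0,2}=588$. At $g=(\frac12,\frac43)$ we have $\mu=0$, $V=(26,21)$ and $P=(338,588)$. This is the collapse point, and it is the efficient operating point for every $P_{0,1}\ge338$. The total power $J^TV-V^TYV$ is stationary only at $V=(22,22)$, where load 2 receives $484<588$. A controller that seeks the maximum total power, which is the right goal on a star, therefore cannot settle here.

With $g_1=0$, load 2 sees a line of conductance $\frac32$, and its equilibrium voltages are $22\pm\sqrt{92}$. Hence $\Rec=[0,\xi_2)$ with $\xi_2=588/(22-\sqrt{92})^2\approx3.82$. By comparison, $\mu\ge0$ requires $g_2\le\frac32$. For any bounded range of $P_{0,1}$, Theorem~\ref{thm:main} provides one tuning that reaches the efficient point whenever $g_2(0)<\xi_2$. If $g_2(0)>\xi_2$, the voltage collapses under every controller.

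\section{Conclusions}\label{sec:conclusions}

Voltage collapse can be stabilized in every connected resistive DC network that has a flexible load and a strictly feasible inflexible demand. A single law achieves both the least proportional shedding and the largest region of attraction, including when demand equals capacity.

The result has limits. The margin and the deficits are network-wide measurements, and the gate acts without delay. The constant $c_0$ comes from compactness and is not explicit. Small parameters also mean that the flexible loads may be disconnected after a moderate disturbance and restored slowly. Explicit and faster tunings, distributed implementations, and a nonlocal theory for general AC networks remain open.

\appendix
\section{Proofs of Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
By \eqref{eq:A},
\[
A^Tw=[v]B^T(z-2ZGz)=[v]B^TZ(Y-G)z=\mu r .
\]
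Next, $BP(g)=[V](J-YV)$ and $J-YV=GV$. Hence
\[
B\big(P(g')-P(g)\big)=-[V](Y-G)e-[e]Ye .
\]
Multiplying by $([V]^{-1}z)^T$ gives \eqref{eq:two}. Finally,
\[
2QV=[z][V]^{-1}(J-GV)+Gz+\mu z=[z][V]^{-1}J+\mu z ,
\]
which is nonnegative and nonzero if $\mu\ge0$. The matrix $Q$ is symmetric and irreducible, with nonpositive off-diagonal entries. Its least eigenvalue therefore has an eigenvector $u>0$, and $\lambda_{\min}(Q)\,u^TV=u^TQV>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pf}]
(a) The solutions are the fixed points of the nondecreasing map $g\mapsto[v(g)]^{-2}p$. If $P(\bar g)\ge p$, this map sends the box $\{0\le g\le\bar g\}$ into itself. Its iterates from $0$ thus increase to a fixed point that lies below every such $\bar g$.

(b) Here $p\ne0$. With $V'=V(g')$, we have $e=V'-V<0$. From $YV=J-[V]^{-1}Bp$ and the same equation for $V'$, we get $(Ye)_l=(Bp)_l\,e_l/(V_lV_l')$. Hence $e^TQe=\sum_l(z_l/V_l)\,e_l(Ye)_l>0$. Now \eqref{eq:two} gives $\mu(g)z^Te<0$, so $\mu(g)>0$. Exchanging $g$ and $g'$ reverses the sign of $e$ and gives $\mu(g')<0$.

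(c) By (b), every solution other than $g=\gamma(p)$ has $\mu<0$. Suppose that $\mu(g)<0$ as well. Then $g\ne0$. The matrix $A[g]$ is symmetric, so \eqref{eq:left} gives $A[g]w=\mu[g]r$. For $\bar g=g-\eta[g]w$ we obtain $P(\bar g)=p-\eta\mu[g]r+O(\eta^2)$, and the entries with $g_i=0$ remain exactly zero. For small $\eta>0$ we thus have $\bar g\ge0$ and $P(\bar g)\ge p$. Then $g\le\bar g$ by (a), which is false.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
By Lemma~\ref{lem:pf}(c), the set of feasible demands is the compact set $P(\{g\ge0:\mu\ge0\})$. So the set of feasible levels is closed, and it is bounded below because $F\ne\emptyset$. It is nonempty by admissibility, and it is a half-line by Lemma~\ref{lem:pf}(a).

Let $g^c=\gamma(D(\phi_c))$. If $\mu(g^c)>0$, then $A^{-1}\ge0$ at $g^c$, by \eqref{eq:left} and (F1). So $P(g^c+\eta A^{-1}\mathbf 1)>D(\phi_c)$ for small $\eta>0$, and a smaller level would be feasible. Hence $\mu(g^c)=0$.

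It follows that $g^c\ne g^0$, so $D_j(\phi_c)>0$ for some $j\in F$. For $\phi>\phi_c$, the vector $\gamma(D(\phi))$ is therefore below $g^c$ and different from it, so $\nu(\phi)>0$. The monotonicity of $\nu$ follows from that of $D$, $\gamma$ and $\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
(a) By \eqref{eq:left} and (F1), the Jacobian $-[\tau_I]^{-1}A_{II}(g^0)$ is Hurwitz. For nearby data, the implicit function theorem gives a nearby equilibrium. It has $\mu>0$, so by Lemma~\ref{lem:pf}(c) it is the point $g_I^0$ of those data. A quadratic Lyapunov function for the Jacobian then gives one ball around $g_I^0$ that lies in $\Rec$ for all nearby data. Openness follows from the continuous dependence of solutions on initial values and parameters.

(b) By (F2), $\Phi_t(0)$ increases to an equilibrium below $g_I^0$, which equals $g_I^0$ by Lemma~\ref{lem:pf}(a). Now use $\Phi_t(0)\le\Phi_t(\xi')\le\Phi_t(\xi)$.

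(c) Suppose that $q_I(g)=0$. Then $P_I(0,g_I)\ge P_I(g)\ge P_{0,I}$. By (F2), $\Phi_t(g_I)$ decreases to an equilibrium $\xi$ with $\mu(0,\xi)\ge\mu(g)\ge0$. By Lemma~\ref{lem:pf}(c), $\xi=g_I^0$, so $g_I\in\Rec$. The continuous function $q_I$ is therefore positive on $\{(\theta,g)\in\Gamma:g_I\notin\Rec\}$, which is compact by (a). Choose $2\delta_0\le1$ below its minimum. Outside $\Gamma$ we have $q_I>1$. Finally, $q_I(g^*)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wp}]
The function $\sigma\mapsto\sigma-\sat(2-q_I(\sigma x_F,x_I)/\delta)$ increases with slope at least one. It is nonpositive at $0$, nonnegative at $1$, and locally Lipschitz in $(\sigma,x)$. So it has a unique zero, which is locally Lipschitz in $x$ and equals $1$ if $q_I(x)\le\delta$.

The vector field is thus locally Lipschitz. The orthant is invariant, because $x_i=0$ implies $y_i\ge0$. Since $\dot s\ge-a\mu(0)$, both $s$ and $\phi\ge s-b\mu(0)$ are bounded below on bounded time intervals. Then $D(\phi)$, $x$, $q$ and $\dot s$ are bounded there as well, so solutions do not escape in finite time.
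\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
(a) We may assume that $\phi<\phi_c$. Take $j\in F$ with $D_j(\phi_c)>0$. With $w=w(g^c)$, inequality \eqref{eq:support} gives
\[
w_j\kappa_j(\phi_c-\phi)\le w^T\big(D(\phi)-D(\phi_c)\big)\le w^Ty\le C\|y\| .
\]

(b) The function $|\mu|+\|g_F\|+\|P_{0,I}-P_I\|$ has no zero on $\Gamma$, by Lemma~\ref{lem:pf}(c) and admissibility. So it is bounded below by a positive constant. For small $\eps_1$, the hypotheses thus force $g_j\ge c$ for some $j\in F$, and then $D_j(\phi)\ge v_j^2g_j-\eps_1>0$.

By Lemma~\ref{lem:id} and compactness, we may also assume that $\lambda_{\min}(Q)\ge c$ whenever $|\mu|\le\eps_1$. Maximizing the right side of \eqref{eq:two} over $e$ then gives $w^T(P(g^c)-P(g))\le C\mu^2$, where $w=w(g)$. If $\phi>\phi_c$, it follows that
\[
w_j\kappa_j(\phi-\phi_c)\le w^T\big(D(\phi_c)-D(\phi)\big)=w^T\big(P(g^c)-P(g)\big)-w^Ty\le C(\mu^2+\|y\|).\qedhere
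\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
The constants $c,C$ in this proof do not depend on $c_1$. Let $d_i=\kappa_i$ if $D_i(\phi)>0$, and $d_i=0$ otherwise. We have $\dot\phi=\dot s+b\sum_k\tilde z_k^{\,2}y_k/\tau_k$. So, for almost every $t$,
\begin{equation}\label{eq:ydot}
\dot y_i=-\sum_k\big(A_{ik}+b\,d_i\tilde z_k^{\,2}\big)\frac{y_k}{\tau_k}-d_i\dot s .
\end{equation}
Put $W_\pm=w^Ty^\pm$. Equation \eqref{eq:ydot} is unchanged when $(y,\dot s)$ is replaced by $(-y,-\dot s)$. It is thus enough to treat the times at which $W=W_+\ge W_-$. Let $S=\{i:y_i>0\}$. At almost all of these times,
\[
\dot W=\sum_{i\in S}w_i\dot y_i+\dot w^Ty^+,\qquad|\dot w^Ty^+|\le CW^2 .
\]
For $k\in S$, \eqref{eq:left} gives $\sum_{i\in S}w_iA_{ik}=\mu r_k+\sum_{i\notin S}w_i|A_{ik}|$. For $k\notin S$ and $i\in S$, we have $A_{ik}y_k=|A_{ik}||y_k|$. Therefore
\[
-\sum_{i\in S}\sum_kw_iA_{ik}\frac{y_k}{\tau_k}=-\mu\sum_{k\in S}\frac{r_ky_k}{\tau_k}-X,
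\]
where $X\ge0$ is the sum of $w_i|A_{ik}||y_k|/\tau_k$ over all ordered pairs $(i,k)$ with exactly one index in $S$. Also $\sum_k\tilde z_k^{\,2}y_k/\tau_k\ge cW_+-CW_-$. Altogether,
\begin{equation}\label{eq:Wdot}
\dot W\le-\mu\sum_{k\in S}\frac{r_ky_k}{\tau_k}-X-cb\,W\sum_{i\in S}d_i+CbW_-+CW^2+C|\dot s| .
\end{equation}
In $\T(c_1b)$, the first term on the right and the term $CW^2$ are each at most $Cc_1bW$.

If $\mu\ge\eps_1$, the first term is at most $-c\eps_1W$. For small $c_1$ it absorbs $CbW_-$ and $CW^2$, and the claim follows.

Otherwise $|\mu|\le\eps_1$, and we take $j$ from Lemma~\ref{lem:fold}(b). Then $d_j=\kappa_j$, and \eqref{eq:A} gives $|A_{jk}|\ge c$ for all $k\ne j$.
\begin{itemize}
\item If $j\notin S$, the pairs $(j,k)$ with $k\in S$ give $X\ge cW$. For small $c_1$, half of $X$ absorbs $CbW_-$.
\item If $j\in S$, the pairs $(j,k)$ with $k\notin S$ give $X\ge cW_-$, which absorbs $CbW_-$ for small $c_1$. The third term of \eqref{eq:Wdot} is at most $-cb\kappa_jW$.
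\end{itemize}
In both cases $\dot W\le-cbW+Cc_1bW+C|\dot s|$. Taking $c_1$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Since $s=\phi+b\mu$ and $C_1c_1\le\frac12$, Lemma~\ref{lem:fold}(b) gives
\begin{equation}\label{eq:neg}
s-\phi_c\le\tfrac b2\,\mu+C_1\|y\|\qquad\text{at all points of $\T(c_1b)$ with }\mu<0 .
\end{equation}

First let $(g,s)\in\T(c_1b)$ satisfy $y=0$. We claim that $h$ and $s-s^*$ have the same sign, and that they vanish only if $g=g^*$. If $\mu<0$, then $h<0$, and $s<\phi_c\le s^*$ by \eqref{eq:neg}. If $\mu\ge0$, then $\phi\ge\phi_c$, $g=\gamma(D(\phi))$ and $s=\phi+b\nu(\phi)$. By Lemma~\ref{lem:cap}, $s-s^*$ then has the sign of $\phi-\phi^*$. There are three cases.
\begin{itemize}
\item If $\phi>\phi^*$, then $\phi>0$ and $\nu(\phi)>0$, so $h>0$.
\item If $\phi<\phi^*$, then $\phi^*>\phi_c$. So $\phi^*=0$ and $h<0$.
\item If $\phi=\phi^*$, then $g=g^*$ and $h=0$.
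\end{itemize}
This proves the claim, and with it the last assertion of the lemma.

Now let $(g,s)\in\T(c_2b^2)$ be arbitrary, with mismatch $W_0$. Solve $[\tau]\dot g=f(g,s)$ from this point with $s$ held fixed. While the solution stays in $\T(c_1b)$, Lemma~\ref{lem:contr} gives $W(t)\le W_0e^{-cbt}$. Its path therefore has length at most $CW_0/b\le Cc_2b$, and along it $\mu\ge-Cc_2b$ and $\|y\|\le Cc_2b^2$. For small $c_2$, the solution thus never leaves $\T(c_1b)$. It converges to a point $g'$ with $f(g',s)=0$ and $\|g'-g\|\le CW_0/b$. The three inequalities follow from the claim applied to $(g',s)$, since $h$ is Lipschitz in $g$ with constant $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Let $c_3\le\min\{c_2,\frac12\}$. The constants $c,C$ below do not depend on $c_3$ or $c_4$. On $\T(\eps)$ we have $q_I(x)\le2\eps\le\delta$. So $\sigma=1$ and $q\le2\eps$ there, and Lemmas~\ref{lem:contr} and~\ref{lem:sign} apply.

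\emph{Invariance.} On $\T(\eps)$ we have $|h|\le C$, because $-1\le\mu\le\mu(0)$ and $-\kappa_j\phi\le D_j(\phi)\le P_j+1\le C$ for $j\in F$. So $|\dot s|\le4\eps^2+Ca$. While the solution stays in $\T(\eps)$, Lemma~\ref{lem:contr} gives
\[
\|y\|\le C\Big(\eps'+\frac{a+\eps^2}{b}\Big)\le C(c_3+c_4)\,b\eps=:\bar y ,
\]
and we may take $\bar y\ge\eps'$. By Lemma~\ref{lem:fold}(a), the bound
\[
s=\phi+b\mu\ge\phi_c-(C_1+1)\bar y
\]
holds initially. It persists: if $s<\phi_c-C_1\bar y$, the same lemma gives $b\mu=s-\phi<0$, so $h<0$ and $\dot s>0$. Now \eqref{eq:neg} yields $\mu\ge-2(2C_1+1)\bar y/b$. For small $c_3$ and $c_4$, we conclude that $\|y\|\le\eps/2$ and $\mu\ge-\eps/2$. The solution therefore cannot leave $\T(\eps)$.

\emph{Decrease of $U$.} Let $\omega=1$ if $s\ge s^*$ and $\omega=-1$ otherwise, so that $\frac d{dt}|s-s^*|=\omega\dot s$ almost everywhere. Lemma~\ref{lem:sign} gives $\omega h\ge|h|-CW/b$. If $\omega=1$, it also gives $\mu\ge h\ge-CW/b$, and hence $q\le CW/b$. If $\omega=-1$, then $\omega q^2\le0$. In both cases,
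\[
\omega\dot s\le-a|h|+\rho,\qquad\rho:=C\Big(\frac{aW}{b}+\frac{W^2}{b^2}\Big)\le C(c_3+c_4)\,bW ,
\]
where we used $a\le c_4b^2$ and $W\le Cc_3b^3$. From $\omega\dot s\le\rho$ we also get $\omega\dot s\le-|\dot s|+2\rho$. Averaging the two bounds gives
\[
\frac d{dt}|s-s^*|\le-\tfrac12|\dot s|-\tfrac a2|h|+\tfrac32\rho .
\]
Add $1/(2C_2)$ times the inequality of Lemma~\ref{lem:contr}. The terms in $|\dot s|$ cancel, and \eqref{eq:U} follows for small $c_3$ and $c_4$.
\end{proof}

\end{document}
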